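# Second-Order Asymptotics of LOCC Cloning of Unknown Pure Entangled States Based on Gaussian Persistence Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumagai and Hayashi showed that local operations and classical communication (LOCC) convert $n$ copies of a known pure entangled state into $n+b\sqrt n$ copies with a limiting fidelity given by a Rayleigh distribution. We determine how far the assumption that the state is known can be removed. We treat bipartite pure states of fixed dimension whose nonzero Schmidt coefficients are not all equal.

First, one sequence of LOCC protocols, independent of the state, attains the same Rayleigh fidelity for all these states. Second, we consider $m\sim\gamma n$ output copies with $\gamma>1$. The protocol may then draw EPR pairs, and a run counts as a failure if it exceeds a budget of $m-n$ times the entanglement entropy plus a term of order $\sqrt n$. The optimal limiting squared fidelity is Werner's cloning factor times the persistence exponent of a Gaussian autoregressive sequence with correlation $1/\gamma$. One sequence of protocols attains this value for all these states, and no sequence has a larger lower limit on a set of positive measure. The resulting family of distributions connects the Rayleigh and normal distributions but differs from the Rayleigh-normal family.

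**Index Terms.** LOCC cloning, universal protocol, second-order asymptotics, Rayleigh-normal distribution, persistence exponent.

## I. Introduction

This paper concerns probability theory and quantum information theory. On the probabilistic side, we obtain a family of distributions from the probability that a Gaussian Markov chain stays above a given level. On the quantum side, we show that this family describes the optimal trade-off between fidelity and entanglement when two distant parties clone a state that they do not know. We explain the two contributions in turn.

### A. Contribution to Probability Theory

For $\gamma>1$, let $T_1,T_2,\dots$ be the stationary Gaussian Markov chain with mean $0$, variance $\gamma-1$ and one-step correlation $1/\gamma$. We consider
$$Y_\gamma(\mu)=1-\lim_{N\to\infty}\Pr[T_1\ge\mu,\dots,T_N\ge\mu]^{1/N}.\tag{1}$$
The limit is called a persistence exponent, and its description as an eigenvalue is known [11], [12].

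We regard $Y_\gamma$ as a distribution function in $\mu$. It tends to a Rayleigh distribution as $\gamma\to1$ and, after rescaling, to the standard normal distribution as $\gamma\to\infty$. These are also the end points of the Rayleigh-normal family $Z_\gamma$ of Kumagai and Hayashi [1]. However, the two families differ for every $\gamma>1$.

### B. Contribution to Quantum Information Theory

Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ be a pure state with reduced state $\rho_\psi$, and set
$$S_\psi=-\operatorname{Tr}\rho_\psi\log\rho_\psi,\qquad V_\psi=\operatorname{Tr}\rho_\psi(\log\rho_\psi+S_\psi)^2 .$$
Logarithms are natural and $d\ge2$ is fixed. We write $\mathcal S$ for the set of states with $V_\psi>0$. This set is open and has full unitarily invariant measure.

For a known $\psi\in\mathcal S$ and $b>0$, it is shown in [1] that the optimal fidelity $F$ of an LOCC conversion from $n$ to $n+b\sqrt n$ copies satisfies
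$$\lim_{n\to\infty}F^2=\exp\Big(-\frac{b^2S_\psi^2}{4V_\psi}\Big).\tag{2}$$
That paper distinguishes this problem from the local copying problem of [3], [4], where the state is not fully known and a limited amount of entanglement is supplied. It also leaves variable-rate protocols for future study. Here the state is completely unknown and the entanglement is consumed at a variable rate.

Our first result, Theorem 16, is that one sequence of LOCC protocols attains (2) for all $\psi\in\mathcal S$. The analogous statement for conversion to a fixed target is false. In that problem, ignorance of the local bases alone replaces the Rayleigh-normal distribution by a normal distribution (Proposition 17).

Our second result, Theorem 9, gives the price of ignorance when the number $m$ of outputs satisfies $m/n\to\gamma>1$. Without any locality constraint, the optimal squared fidelity tends to $\gamma^{-(d^2-1)}$, as Werner showed [2]. We allow LOCC and EPR pairs, and count a run as a failure when it consumes more than
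$$(m-n)S_\psi-\mu\sqrt{nV_\psi}$$
nats of entanglement. The optimal limit of the squared fidelity is then
$$\gamma^{-(d^2-1)}\big(1-Y_\gamma(\mu)\big).\tag{3}$$
The direct part holds for every $\psi\in\mathcal S$. The converse holds on average and for almost every $\psi$. An exceptional set is unavoidable, since a protocol can be tailored to one state.

For comparison, suppose that $\psi$ is known and that one EPR pair is supplied per input copy, so that $\gamma=1+(\log2)/S_\psi$. The conversion theorem of [1] then gives $1-Z_\gamma(\mu)$. By Proposition 5, (3) is not the product of this value and Werner's factor.

We next describe the closest earlier work. The papers [3], [4] treat exact local copying of states from a finite set, and [5] treats approximate local cloning of one copy. The decomposition of $\psi^{\otimes n}$ that we use underlies the universal concentration protocol of Matsumoto and Hayashi [6]. The idea of teleporting only its small factor is Matsumoto's self-teleportation [7], which moves the state into one laboratory. Our clones must remain shared, and this constraint produces $Y_\gamma$.

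We also use the reduction of many-copy problems to Gaussian ones [8], [9] and the classical argument that superefficiency occurs only on a null set [13]. The optimization of a covariant cloner through an eigenvalue problem for its ancilla appears in [10]. Recent results on mixed-state cloning [16], [17] impose no locality constraint, and those on universal distillation [18], [19] have a maximally entangled target. To our knowledge, neither the universal attainability of (2) nor the formula (3) was known.

### C. Outline of This Paper

Section II introduces the distributions $Y_\gamma$. Section III defines the cloning problem and collects non-asymptotic tools. Section IV proves (3). Section V treats protocols without additional entanglement, and Section VI concludes. Proofs of auxiliary statements are in the Appendix.

The results are related as follows. On the symmetric subspace, the constraint of LOCC is essentially that one observable, which measures entanglement, cannot increase. In the Gaussian limit this observable becomes the position of one oscillator. A cloner thus becomes an amplifier that can raise the position only by the amount of entanglement it pays. The best such amplifier is determined by the eigenvalue problem that defines $Y_\gamma$.

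## II. Persistence Distribution

### A. Introduction of Persistence Distribution

Let $\phi_{\mu,v}$ and $\Phi_{\mu,v}$ be the density and the distribution function of the normal distribution with mean $\mu$ and variance $v$, and let $\Phi=\Phi_{0,1}$. For $\gamma>1$, let $M_\gamma$ be the operator on $L^2(\mathbb R)$ with kernel
$$M_\gamma(t,t')=\frac{2\gamma}{\gamma+1}\exp\Big(-\frac{(t+t')^2}{8(\gamma+1)}\Big)\,\phi_{0,w}(t-t'),\qquad w=\frac{4(\gamma-1)^2}{\gamma+1}.\tag{4}$$
Let $M_1$ be multiplication by $e^{-t^2/4}$.

**Definition 1.** For $\gamma\ge1$ and $\mu\in\mathbb R$, set
$$\Lambda_\gamma(\mu)=\sup\{\langle h,M_\gamma h\rangle:\ \|h\|=1,\ h=0\text{ on }(-\infty,\mu)\}.$$
We call $Y_\gamma=1-\Lambda_\gamma$ the *persistence distribution function*.

In particular, $Y_1(\mu)=1-e^{-\mu_+^2/4}$ with $\mu_+=\max\{\mu,0\}$. This is the Rayleigh distribution function in (2).

### B. Properties of Persistence Distribution

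For $\gamma>1$, we define an operator $G$ by
$$(Gf)(t)=\int f\big(t+(\gamma-1)y\big)\sqrt{\phi_{0,1}(y)\,\phi_{0,\gamma}(y-t)}\,dy .\tag{5}$$
The statements of this subsection are proven in Appendix A.

**Lemma 2.** Let $\gamma>1$. The operator $M_\gamma$ has an orthonormal eigenbasis with eigenvalues $1,\gamma^{-1},\gamma^{-2},\dots$, and its first eigenfunction is $h_0=\sqrt{\phi_{0,\gamma-1}}$. Moreover, $GG^*=\gamma^{-1}M_\gamma$, and hence
$$\sup_{\|f\|=1}\int_\mu^\infty|(Gf)(t)|^2dt=\gamma^{-1}\Lambda_\gamma(\mu).\tag{6}$$

**Proposition 3.** Equation (1) holds for $\gamma>1$.

**Proposition 4.** The function $(\gamma,\mu)\mapsto Y_\gamma(\mu)$ is continuous on $[1,\infty)\times\mathbb R$. For $\gamma>1$, $Y_\gamma$ is a strictly increasing distribution function and
$$(1-\gamma^{-1})\,\Phi\Big(\frac{\mu}{\sqrt{\gamma-1}}\Big)\le Y_\gamma(\mu)<\Phi\Big(\frac{\mu}{\sqrt{\gamma-1}}\Big).\tag{7}$$
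In particular, $Y_\gamma(\sqrt\gamma\,\mu)\to\Phi(\mu)$ as $\gamma\to\infty$.

The Rayleigh-normal distribution function of [1] is
$$Z_\gamma(\mu)=1-\sup_A\Big(\int\sqrt{A'(x)\,\phi_{\mu,\gamma}(x)}\,dx\Big)^2,$$
where $A$ is continuously differentiable and increasing with $\Phi\le A\le1$.

**Proposition 5.** For $\gamma>1$, $Z_\gamma(\mu)/Y_\gamma(\mu)\to0$ as $\mu\to-\infty$.

## III. Cloning of Unknown States: Non-Asymptotic Setting

We set $\mathcal H=\mathbb C^d\otimes\mathbb C^d$ and $k=d^2-1$. States are unit vectors up to phase, and their distance is $\operatorname{dist}(\psi,\omega)=\min_\alpha\|\psi-e^{i\alpha}\omega\|$. We write $\Omega_D=D^{-1/2}\sum_{i=0}^{D-1}|i,i\rangle$.

### A. Cloner with Variable Cost

A *cloner* $\Gamma$ is a finite LOCC protocol from $\mathcal H^{\otimes n}$ to $\mathcal H^{\otimes m}$. In any round, Alice and Bob may draw EPR pairs, depending on the earlier messages.

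We refine the outcomes so that each complete transcript $j$ has a single Kraus operator $K_j$. Its *cost* $c_j$ is $\log2$ times the number of pairs drawn. Then
$$\sum_jK_j^*K_j=I,\qquad K_j\text{ is a sum of at most }e^{c_j}\text{ product operators}.\tag{8}$$
Our converse uses only (8).

The fidelity within a budget $E$ is defined by
$$F_\Gamma(\psi|E)^2=\sum_{j:\,c_j\le E}\big|\langle\psi^{\otimes m},K_j\psi^{\otimes n}\rangle\big|^2 .$$
This is the probability that the cost is at most $E$ and the output passes the test for $\psi^{\otimes m}$. If no pair is ever drawn, $F_\Gamma(\psi|0)$ is the usual fidelity.

### B. LOCC on the Symmetric Subspace

Schur–Weyl duality gives $(\mathbb C^d)^{\otimes N}=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathbb C^{d_\lambda}$, where permutations act on $\mathbb C^{d_\lambda}$ by real irreducible representations. The symmetric subspace of $\mathcal H^{\otimes N}$ is therefore
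$$\mathcal W_N=\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal U_\lambda\otimes\Omega_{d_\lambda},\tag{9}$$
as in [6].

Each party stores its half in a *small register* $\bigoplus_\lambda\mathcal U_\lambda$ and a *large register*, which holds its half of $\Omega_{d_\lambda}$. The small register has dimension at most $\dim\mathcal W_N\le(N+1)^k$, so teleporting it costs $O(\log N)$.

Let $H_N$ be Alice's observable with value $\log d_\lambda$ on the block $\lambda$. The following three lemmas are proven in Appendix B.

**Lemma 6.** In the state $\psi^{\otimes N}$, the commuting observables $H_N$ and $I_N=-\log\rho_\psi^{\otimes N}$ satisfy $H_N\le I_N$ and
$$\Pr[I_N-H_N>t]\le(N+1)^ke^{-t}.$$

**Lemma 7.** Let $a_\lambda\ge b_\lambda\ge1$ be integers. One LOCC protocol of zero cost maps every vector $\sum_\lambda\xi_\lambda\otimes\Omega_{a_\lambda}$ with $\xi_\lambda\in\mathcal U_\lambda\otimes\mathcal U_\lambda$ to $\sum_\lambda\xi_\lambda\otimes\Omega_{b_\lambda}$.

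**Lemma 8.** Let $\xi\in\mathcal W_n$ and $\zeta\in\mathcal W_m$ have norm at most $1$. Suppose that they lie in the spectral subspaces $H_n\le a$ and $H_m\ge a'$, respectively. Then every cloner satisfies
$$\sum_{j:\,c_j\le E}|\langle\zeta,K_j\xi\rangle|^2\le(n+1)^ke^{a+E-a'} .$$

## IV. Cloning of Unknown States: Asymptotic Setting

### A. Asymptotic Expansion Formula

Let $m=m_n$ satisfy $m/n\to\gamma$. We fix a continuous function $\mu:\mathcal S\to\mathbb R$, for example a constant, and set
$$E_n(\psi)=(m-n)S_\psi-\mu(\psi)\sqrt{nV_\psi}.$$
We write $d\psi$ for the unitarily invariant probability measure on states.

**Theorem 9.** Let $1<\gamma<\infty$.

(i) There are cloners $\Gamma_n$ such that every $\psi\in\mathcal S$ satisfies
$$\liminf_{n\to\infty}F_{\Gamma_n}(\psi|E_n(\psi))^2\ge\gamma^{-k}\Lambda_\gamma(\mu(\psi)).\tag{10}$$

(ii) For any cloners $\Gamma_n$ and any measurable set $\mathcal D\subset\mathcal S$,
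$$\limsup_{n\to\infty}\int_{\mathcal D}F_{\Gamma_n}(\psi|E_n(\psi))^2d\psi\le\int_{\mathcal D}\gamma^{-k}\Lambda_\gamma(\mu(\psi))\,d\psi .\tag{11}$$
In particular, the reverse of inequality (10) holds for almost every $\psi$.

Hence, for an accuracy $0<\tau<\gamma^{-k/2}$, the optimal budget has the expansion
$$(m-n)S_\psi-Y_\gamma^{-1}(1-\gamma^k\tau^2)\sqrt{nV_\psi}+o(\sqrt n)$$
in the following sense. With any smaller constant in place of $Y_\gamma^{-1}(1-\gamma^k\tau^2)$, one sequence of cloners eventually reaches fidelity $\tau$ for each $\psi\in\mathcal S$. With any larger constant, every sequence of cloners misses $\tau$ infinitely often for almost every $\psi$.

We reduce the theorem to two key lemmas. The first also covers $\gamma=1$, which is needed in Section V.

**Lemma 10.** Let $1\le\gamma<\infty$, let $\mathcal C\subset\mathcal S$ be compact, and let $\theta>0$. There are $\epsilon>0$ and cloners $\Gamma_n$ such that, for all large $n$ and all $\psi\in\mathcal C$,
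$$F_{\Gamma_n}\big(\psi\,\big|\,(E_n(\psi)-\epsilon\sqrt n)_+\big)^2\ge\gamma^{-k}\Lambda_\gamma(\mu(\psi))-\theta .$$

For $r>0$ and a function $g$ on states, let $(\mathsf T_{n,r}g)(\omega)$ be the average of $g$ over the states proportional to $\omega+v/\sqrt n$, where $v$ is uniform in the ball of radius $r$ in $\omega^\perp$.

**Lemma 11.** Let $1<\gamma<\infty$ and $\delta>0$. There is $r>0$ with the following property. For any cloners $\Gamma_n$ and any $\omega\in\mathcal S$, the function $g_n(\psi)=F_{\Gamma_n}(\psi|E_n(\psi))^2$ satisfies
$$\limsup_{n\to\infty}(\mathsf T_{n,r}g_n)(\omega)\le\Big(\sqrt{\gamma^{-k}\Lambda_\gamma(\mu(\omega)-4\delta)}+\delta\Big)^2 .$$

**Proof of Theorem 9.** For (i), apply Lemma 10 with $\mathcal C=\{\psi:V_\psi\ge1/i\}$ and $\theta=1/i$. Choose increasing integers $n_i$ such that, for $n\ge n_i$, its conclusion holds and $E_n\ge0$ on $\mathcal C$. Using the $i$-th sequence of cloners for $n_i\le n<n_{i+1}$ gives (10).

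For (ii), note that the kernel of the Markov operator $\mathsf T_{n,r}$ depends only on $|\langle\omega,\psi\rangle|$. So $\mathsf T_{n,r}$ is symmetric and is a contraction on $L^1(d\psi)$. It converges to the identity on continuous functions, and hence strongly on $L^1$. Since $0\le g_n\le1$,
$$\int_{\mathcal D}g_n\,d\psi=\int(\mathsf T_{n,r}1_{\mathcal D})\,g_n\,d\psi+o(1)=\int_{\mathcal D}\mathsf T_{n,r}g_n\,d\psi+o(1).$$
We apply the reverse Fatou lemma and Lemma 11, and let $\delta\to0$. This gives (11). By Fatou's lemma, $\int_{\mathcal D}\liminf g_n\,d\psi$ obeys the same bound for every $\mathcal D$, which proves the last claim. ∎

### B. Gaussian Limit

For $\omega\in\mathcal S$, the vector
$$\chi_\omega=V_\omega^{-1/2}(-\log\rho_\omega\otimes I-S_\omega)\,\omega$$
is a unit vector orthogonal to $\omega$. We choose an orthonormal basis $e_0,\dots,e_k$ of $\mathcal H$ with $e_0=\omega$ and $e_1=\chi_\omega$.

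Let $\mathcal F$ be the Fock space of $k$ modes. We define an isometry $J_N:\mathcal W_N\to\mathcal F$ by sending the symmetric basis vector with occupation numbers $(N_0,\dots,N_k)$ to $|N_1,\dots,N_k\rangle$. We extend it by zero on $\mathcal W_N^\perp$.

Let $|z\rangle$, $z\in\mathbb C^k$, be the coherent states, and let $X=a_1+a_1^*$ be the position of the first mode. We set
$$X_N=\frac{J_N(H_N-NS_\omega)J_N^*}{\sqrt{nV_\omega}},\qquad q=2\operatorname{Re}z_1,\qquad p=\operatorname{Im}z_1 .$$

**Lemma 12.** Let $\omega_n\to\omega\in\mathcal S$ and $N/n\to g>0$, and form the above objects at $\omega_n$. Let $\psi_n$ be unit vectors with $\langle e_0,\psi_n\rangle>0$ and $\sqrt n\langle e_l,\psi_n\rangle\to z_l$ for $1\le l\le k$. Then:

(a) $J_N\psi_n^{\otimes N}\to|\sqrt g\,z\rangle$ in norm.

(b) $\sqrt n\,(S_{\psi_n}-S_{\omega_n})\to q\sqrt{V_\omega}$.

(c) $1_I(X_N)\to1_I(\sqrt g\,X)$ strongly, for every bounded or unbounded interval $I$.

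The proof is in Appendix C. By (b), the budget is
$$E_n(\psi_n)=(m-n)S_{\omega_n}+\big((\gamma-1)q-\mu(\omega)+o(1)\big)\sqrt{nV_{\omega_n}} .\tag{12}$$

We represent the first input mode by functions of the value $x$ of $X$, and the first output mode by functions of the value $u$ of $\sqrt\gamma X$. Up to phases,
$$|z_1\rangle=e^{ipx}\sqrt{\phi_{q,1}(x)},\qquad|\sqrt\gamma z_1\rangle=e^{ipu}\sqrt{\phi_{\gamma q,\gamma}(u)} .\tag{13}$$
For every real $s$, the substitution $y=x-q$ in (5) gives
$$\int f\big((\gamma-1)x-s\big)\sqrt{\phi_{q,1}(x)\,\phi_{\gamma q,\gamma}(x+s)}\,dx=(Gf)\big((\gamma-1)q-s\big).\tag{14}$$
Both parts of the proof rest on this identity.

Given $\delta>0$ and $a\in\mathbb Z$, we call $[a\delta,(a+1)\delta)$ the $a$-th *bin*. We denote the corresponding spectral projections of $X$, $\sqrt\gamma X$, $X_n$ and $X_m$ by $P_a$, $Q_a$, $P^n_a$ and $Q^n_a$, respectively.

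### C. Direct Part

*Sketch of proof of Lemma 10.* We use a small fraction of the copies to estimate $\psi$ within $O(n^{-1/2})$, while recovering almost all of their entanglement. We then clone the other copies using the Gaussian model at the estimate. The cloner shifts the position by a measured amount $s$ and pays for that shift. By (14), its amplitude is a value of $Gf$, where $f$ is a function that we are free to choose.

*Detailed proof of Lemma 10.* We first construct the cloner for a given estimate.

**Lemma 13.** Let $m/n\to\gamma>1$ and $\epsilon>0$. There are cloners $\Gamma_{n,\omega}$, indexed by $\omega\in\mathcal S$, with the following property. Whenever $\psi_n\to\psi\in\mathcal S$ and $\operatorname{dist}(\omega_n,\psi_n)=O(n^{-1/2})$,
$$\liminf_{n\to\infty}F_{\Gamma_{n,\omega_n}}(\psi_n|E_n(\psi_n))^2\ge\gamma^{-k}\Lambda_\gamma(\mu(\psi)+4\epsilon)-\epsilon .$$

*Proof.* **Step 1: the limiting instrument.** Set $\bar\mu=(\lfloor\mu(\omega)/\epsilon\rfloor+3)\epsilon$. By (6) and the convergence of Riemann sums, we can choose a continuous compactly supported $f$ with $\|f\|=1$, and a number $\delta\in(0,\epsilon]$, such that
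$$\frac{\delta}{c}\sum_{t\in t_0+\delta\mathbb Z,\ t\ge\bar\mu}|(Gf)(t)|^2\ge\gamma^{-1}\Lambda_\gamma(\bar\mu)-\epsilon\qquad\text{for all }t_0\in\mathbb R .\tag{15}$$
Here $c=\sup_y\delta\sum_{\sigma\in\mathbb Z}|f(y-\sigma\delta)|^2$, which tends to $1$ as $\delta\to0$. We fix one such choice for each value of $\bar\mu$.

For $\sigma\in\mathbb Z$, define an operator on the first mode by
$$(A_\sigma\xi)(x+\sigma\delta)=\sqrt{\delta/c}\;f\big((\gamma-1)x-\sigma\delta\big)\,\xi(x).$$
Then $\sum_\sigma A_\sigma^*A_\sigma\le I$ and $A_\sigma P_a=Q_{a+\sigma}A_\sigma$.

On each other mode we use the standard amplifier, whose Kraus operators are
$$\sqrt{\frac{(1-\gamma^{-1})^l}{\gamma\,l!}}\;(a^*)^l\,\gamma^{-a^*a/2},\qquad l=0,1,\dots .$$
Direct summation shows that it maps $|z\rangle$ to $|\sqrt\gamma z\rangle$ with squared fidelity $1/\gamma$. Let $B_\nu$, $\nu\in\mathbb N$, enumerate the tensor products of these operators over the $k-1$ modes. By (13) and (14),
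$$\sum_\nu\big|\langle\sqrt\gamma z|A_\sigma\otimes B_\nu|z\rangle\big|^2=\gamma^{-(k-1)}\,\frac\delta c\,\big|(Gf)((\gamma-1)q-\sigma\delta)\big|^2 .\tag{16}$$

**Step 2: implementation.** For $|\sigma|,\nu\le n$, define operators from $\mathcal W_n$ to $\mathcal W_m$ by
$$K_{\sigma\nu}=\sum_aJ_m^*\,Q^n_{a+\sigma}(A_\sigma\otimes B_\nu)P^n_a\,J_n .$$
The terms of this sum have mutually orthogonal ranges. Hence
$$\sum_{\sigma,\nu}\|K_{\sigma\nu}\xi\|^2\le\sum_a\|P_a^nJ_n\xi\|^2=\|\xi\|^2,$$
and we complete these operators to an instrument by adding a failure outcome. By construction, $K_{\sigma\nu}$ maps the blocks $\lambda$ in bin $a$ to blocks $\lambda'$ in bin $a+\sigma$.

Set $D_a=\lceil\exp(nS_\omega+a\delta\sqrt{nV_\omega})\rceil$. Then $D_a\le d_\lambda$ for every $\lambda$ in bin $a$. The parties proceed as follows.

1. By Lemma 7, they replace $\Omega_{d_\lambda}$ by $\Omega_{D_a}$, where $a$ is the bin of $\lambda$.
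2. Bob teleports his small register to Alice.
3. Alice applies the instrument to the two small registers, using (9) to identify $\mathcal W_N$ with $\bigoplus_\lambda\mathcal U_\lambda\otimes\mathcal U_\lambda$. She announces $(\sigma,\nu)$ and teleports the second new small register to Bob. On failure, they output a product state.
4. They draw $h$ EPR pairs, where $h\ge0$ is the least integer with $2^h\ge\exp\big((m-n)S_\omega+(\sigma+1)\delta\sqrt{nV_\omega}\big)$. They append these pairs to the large registers.
5. A block $\lambda'$ in bin $a+\sigma$ is now accompanied by $\Omega_{2^hD_a}$, and $2^hD_a\ge d_{\lambda'}$. By Lemma 7, they replace it by $\Omega_{d_{\lambda'}}$.

The outcome $(\sigma,\nu)$ implements $K_{\sigma\nu}$ exactly. For fixed $\sigma$, its cost is
$$(m-n)S_\omega+(\sigma+1)\delta\sqrt{nV_\omega}+O(\log n).\tag{17}$$

**Step 3: the fidelity.** It suffices to treat subsequences on which $\bar\mu$ is constant and the coordinates in Lemma 12 converge to some $z$. On such a subsequence, $\mu(\psi)+2\epsilon\le\bar\mu\le\mu(\psi)+3\epsilon$.

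By Lemma 12(a) and (c), for fixed $\sigma$ and $\nu$,
$$\langle\psi_n^{\otimes m},K_{\sigma\nu}\psi_n^{\otimes n}\rangle\to\sum_a\langle\sqrt\gamma z|Q_{a+\sigma}(A_\sigma\otimes B_\nu)P_a|z\rangle=\langle\sqrt\gamma z|A_\sigma\otimes B_\nu|z\rangle .$$
The limit and the sum may be exchanged. Indeed, by the Schwarz inequality, the terms with $|a|>a_0$ contribute at most $\|\sum_{|a|>a_0}P^n_aJ_n\psi_n^{\otimes n}\|$, and the limit of this norm is small for large $a_0$.

By (12) and (17), each $\sigma$ with $(\gamma-1)q-\sigma\delta\ge\bar\mu$ is within the budget for large $n$. Fatou's lemma, (16) and (15) now give the claim. ∎

We return to Lemma 10. Let $0<\epsilon<1/2$ and $\ell=\lfloor\epsilon^4n\rfloor$, and set aside two groups of $\ell$ copies. Below, $C$ denotes constants that depend only on $d$. By Lemma 6 and Chebyshev's inequality, for large $n$ and all $\psi$,
$$\Pr\big[|H_\ell-\ell S_\psi|>\epsilon\sqrt n\big]\le C\epsilon^2.\tag{18}$$

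On the first group, the parties measure $\lambda$ and obtain $\Omega_{d_\lambda}$. Set $D=\lceil d_\lambda e^{-2\epsilon\sqrt n}\rceil$. On the second group, they test whether $H_\ell\ge\log D$.

Suppose that $|\log d_\lambda-\ell S_\psi|\le\epsilon\sqrt n$. By (18), the projection for a successful test then changes the vector $\psi^{\otimes\ell}$ by at most $C\epsilon$. After a successful test, the parties use Lemma 7 to put the large registers of the second group in the state $\Omega_D$, which is decoupled from the small registers.

They convert $\Omega_{d_\lambda}$ and $\Omega_D$ to EPR pairs, losing $O(1)$ nats. With $O(\log n)$ of these pairs, Bob teleports his small register of the second group. Alice now holds $\psi^{\otimes\ell}$ by herself, up to an isometry and an error $C\epsilon$.

She measures each copy with a fixed informationally complete measurement. On $\psi^{\otimes\ell}$, this gives an estimate of $|\psi\rangle\langle\psi|$ with mean square error $O(1/\ell)$. Let $\omega$ be a pure state nearest to the estimate. If any step fails or $\omega\notin\mathcal S$, the parties output a product state.

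Consequently there is a constant $M=M(\epsilon)$ such that, for large $n$ and all $\psi\in\mathcal C$, the following hold with probability at least $1-C\epsilon$:

- No external pair has been drawn.
- $\operatorname{dist}(\omega,\psi)\le M/\sqrt n$.
- The parties hold at least $2\ell S_\psi-5\epsilon\sqrt n$ nats of EPR pairs.

They now apply Lemma 13 to the remaining $n'=n-2\ell$ copies, with the parameters
$$\gamma'=\frac{\gamma}{1-2\epsilon^4}>1,\qquad\mu'(\psi)=\frac{\mu(\psi)+7\epsilon/\sqrt{V_\psi}}{\sqrt{1-2\epsilon^4}} .$$
They spend their own pairs before drawing external ones. For large $n$, uniformly on $\mathcal C$,
$$(m-n')S_\psi-\mu'(\psi)\sqrt{n'V_\psi}-\big(2\ell S_\psi-5\epsilon\sqrt n\big)\le E_n(\psi)-\epsilon\sqrt n .$$
So a run within the budget of Lemma 13 has external cost at most $(E_n(\psi)-\epsilon\sqrt n)_+$.

Lemma 13 holds along arbitrary sequences. By compactness, it therefore holds uniformly over $\psi\in\mathcal C$ and $\operatorname{dist}(\omega,\psi)\le M/\sqrt n$. The squared fidelity in Lemma 10 is thus at least
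$$\gamma'^{-k}\Lambda_{\gamma'}(\mu'(\psi)+4\epsilon)-C\epsilon-o(1)$$
uniformly on $\mathcal C$. By Proposition 4, the first term tends to $\gamma^{-k}\Lambda_\gamma(\mu(\psi))$ uniformly on $\mathcal C$ as $\epsilon\to0$. This proves Lemma 10. ∎

### D. Converse Part

*Sketch of proof of Lemma 11.* By Lemma 8, a Kraus operator cannot raise the position by more than its cost. Averaging over the unknown momentum $p$ removes the interference between different shifts of the position. Each shift is then bounded by (6). A cutoff that commutes with the bins allows us to sum this bound over the Kraus operators.

*Detailed proof of Lemma 11.* Let $dz$ be Lebesgue measure on $\mathbb C^k$ divided by $\pi^k$, so that $\int|z\rangle\langle z|\,dz=I$. For the first mode this measure is $dq\,dp/2\pi$.

**Lemma 14.** Let $L$ be a Hilbert–Schmidt operator on $\mathcal F$ whose kernel in the first mode vanishes for $u>x+s_0$. Then, for every $\beta\in\mathbb R$,
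$$\int_{(\gamma-1)q-s_0\ge\beta}\big|\langle\sqrt\gamma z|L|z\rangle\big|^2dz\le\gamma^{-k}\Lambda_\gamma(\beta)\,\|L\|_2^2 .$$

*Proof.* The linear map from $L$ to the function $\langle\sqrt\gamma z|L|z\rangle$ is a tensor product of one-mode maps between Hilbert spaces. Both restrictions concern only the first mode. So it suffices to bound the squared norm of each factor.

For a mode other than the first, we have
$$\int|\langle\sqrt\gamma z|L|z\rangle|^2dz\le\int\big\|L^*|\sqrt\gamma z\rangle\big\|^2dz=\gamma^{-1}\|L\|_2^2 .$$

For the first mode, define $f_s$ by $f_s((\gamma-1)x-s)=L(x+s,x)$. Then $f_s=0$ for $s>s_0$, and $\int\|f_s\|^2ds=(\gamma-1)\|L\|_2^2$. By (13) and (14),
$$\big|\langle\sqrt\gamma z|L|z\rangle\big|=\Big|\int e^{-ips}(Gf_s)\big((\gamma-1)q-s\big)\,ds\Big| .$$
We apply Plancherel's theorem in $p$ and substitute $t=(\gamma-1)q-s$. On the domain of integration, $s\le s_0$ implies $t\ge\beta$. By (6), the integral is therefore at most
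$$\frac1{\gamma-1}\int ds\int_\beta^\infty|(Gf_s)(t)|^2dt\le\gamma^{-1}\Lambda_\gamma(\beta)\|L\|_2^2 .\qquad∎$$

Let $\mathcal B$ be the ball $|z|\le r$, and let $|\mathcal B|=\int_{\mathcal B}dz$. The next lemma is proven in Appendix D.

**Lemma 15.** For every $\delta>0$, there are $r>0$ and an operator $0\le\Pi\le I$ on $\mathcal F$, commuting with every $P_a$, such that
$$\operatorname{Tr}\Pi^2\le|\mathcal B|,\qquad\int_{\mathcal B}\big\|(I-\Pi)|z\rangle\big\|^2dz\le\delta^2|\mathcal B| .$$

We take these $r$ and $\Pi$, fix $\omega\in\mathcal S$, and write $\mu=\mu(\omega)$. Set $\tilde K_j=J_mK_jJ_n^*$. By (8), all vectors $\xi,\zeta\in\mathcal F$ satisfy
$$\sum_j|\langle\zeta,\tilde K_j\xi\rangle|^2\le\|\zeta\|^2\|\xi\|^2.\tag{19}$$

Let $\sigma_j$ be the least integer such that
$$\sigma_j\delta\ge\max\Big\{\frac{c_j-(m-n)S_\omega}{\sqrt{nV_\omega}},\ -2(\gamma-1)r-\mu\Big\},$$
and set
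$$\mathcal J(z)=\{j:\sigma_j\delta\le(\gamma-1)q-\mu+2\delta\}.$$
For $z\in\mathcal B$ and $j\in\mathcal J(z)$, the integer $\sigma_j$ lies in a finite set that does not depend on $n$.

Let $\psi_{n,z}$ be the state proportional to $\omega+n^{-1/2}\sum_lz_le_l$. By (12), for large $n$, every transcript within the budget $E_n(\psi_{n,z})$ belongs to $\mathcal J(z)$. Lemma 12(a) and (19) then give
$$g_n(\psi_{n,z})\le\sum_{j\in\mathcal J(z)}\big|\langle\sqrt\gamma z|\tilde K_j|z\rangle\big|^2+o(1)\tag{20}$$
for each $z\in\mathcal B$, with a bounded error term.

We decompose
$$\tilde K_j=\tilde K_j(I-\Pi)+L_j+R_j,$$
where
$$L_j=\sum_{b\le a+\sigma_j+1}Q_b\tilde K_j\Pi P_a,\qquad R_j=\sum_{b\ge a+\sigma_j+2}Q_b\tilde K_j\Pi P_a .$$
We estimate the three parts in the seminorm
$$\mathcal N(O)=\Big(\frac1{|\mathcal B|}\int_{\mathcal B}\sum_{j\in\mathcal J(z)}\big|\langle\sqrt\gamma z|O_j|z\rangle\big|^2dz\Big)^{1/2}.$$

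*The first part.* By (19) and Lemma 15, $\mathcal N(\tilde K(I-\Pi))\le\delta$.

*The second part.* The kernel of $L_j$ vanishes for $u>x+s_0$, where $s_0=(\sigma_j+2)\delta$. The condition $j\in\mathcal J(z)$ implies $(\gamma-1)q-s_0\ge\mu-4\delta$. Also,
$$\sum_j\|L_j\|_2^2\le\sum_j\|\tilde K_j\Pi\|_2^2\le\operatorname{Tr}\Pi^2\le|\mathcal B| .$$
Thus Lemma 14 gives $\mathcal N(L)^2\le\gamma^{-k}\Lambda_\gamma(\mu-4\delta)$.

*The third part.* Fix $z$, a bin $a$, and one of the finitely many values $\sigma$. Set
$$\xi_a=P_a\Pi|z\rangle,\qquad\zeta_a=\sum_{b\ge a+\sigma+2}Q_b|\sqrt\gamma z\rangle .$$
By Lemma 12(c), we have $P_a^n\xi_a\to\xi_a$ and $\sum_{b\ge a+\sigma+2}Q^n_b\zeta_a\to\zeta_a$. Under $J_n^*$ and $J_m^*$, these approximating vectors lie in the spectral subspaces
$$H_n\le nS_\omega+(a+1)\delta\sqrt{nV_\omega},\qquad H_m\ge mS_\omega+(a+\sigma+2)\delta\sqrt{nV_\omega}.$$
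A transcript with $\sigma_j=\sigma$ has $c_j\le(m-n)S_\omega+\sigma\delta\sqrt{nV_\omega}$. So the bound in Lemma 8 is $(n+1)^ke^{-\delta\sqrt{nV_\omega}}$. Together with (19), this gives
$$\Big(\sum_{j:\,\sigma_j=\sigma}|\langle\zeta_a,\tilde K_j\xi_a\rangle|^2\Big)^{1/2}\to0 .$$

The left side is at most $\|P_a|z\rangle\|$, and $\sum_a\|P_a|z\rangle\|$ is bounded on $\mathcal B$. Moreover, $\langle\sqrt\gamma z|R_j|z\rangle=\sum_a\langle\zeta_a,\tilde K_j\xi_a\rangle$ when $\sigma_j=\sigma$. Minkowski's inequality and dominated convergence therefore give $\mathcal N(R)\to0$.

Finally, we average (20) over $\mathcal B$ and apply the triangle inequality for $\mathcal N$. This proves Lemma 11. ∎

## V. Application to LOCC without Additional Entanglement

### A. LOCC Cloning without Knowledge

The first stage of our cloner produces EPR pairs before the second stage needs them. When only $O(\sqrt n)$ new copies are required, no external pair is needed.

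**Theorem 16.** Let $b>0$ and $m=n+b\sqrt n+o(\sqrt n)$. There are LOCC protocols $\Gamma_n$, depending only on $d$ and the sequence $m$ and using no additional entanglement, such that every $\psi\in\mathcal S$ satisfies
$$\lim_{n\to\infty}F\big(\Gamma_n(\psi^{\otimes n}),\psi^{\otimes m}\big)^2=\exp\Big(-\frac{b^2S_\psi^2}{4V_\psi}\Big).$$
This is the optimal limit even for protocols that depend on $\psi$.

*Proof.* Apply Lemma 10 with $\gamma=1$ and $\mu(\psi)=bS_\psi/\sqrt{V_\psi}$. Then $E_n(\psi)=o(\sqrt n)$ uniformly in $\psi$, so the budget in that lemma is $0$ for large $n$.

Whenever the cloner would draw an external pair, we stop it and output a product state. The result is an LOCC protocol whose squared fidelity is at least $\Lambda_1(\mu(\psi))-\theta$ on $\mathcal C$. The diagonal choice in the proof of Theorem 9(i) gives the lower bound for all $\psi\in\mathcal S$.

The upper bound is the result (2) of [1]. The term $o(\sqrt n)$ does not affect it, because the optimal fidelity is monotone in $m$ and (2) is continuous in $b$. ∎

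For an entangled state with $V_\psi=0$, the Schmidt rank shows that every LOCC protocol has $F^2\le e^{-(m-n)S_\psi}\to0$. Hence the protocols of Theorem 16 attain the optimal limit for every entangled pure state in $\mathcal H$.

### B. Conversion to a Fixed Target

Theorem 16 does not extend to the general conversion theorem of [1]. For $\psi,\eta\in\mathcal S$ and $\mu\in\mathbb R$, set
$$v=\frac{S_\psi V_\eta}{V_\psi S_\eta},\qquad m=\frac{nS_\psi+\mu\sqrt{nV_\psi}}{S_\eta}+O(1).$$
With perfect knowledge, the optimal squared fidelity from $\psi^{\otimes n}$ to $\eta^{\otimes m}$ tends to $1-Z_v(\mu)$ [1].

**Proposition 17.** Let $U$ and $U'$ range over the unitaries on $\mathbb C^d$. Then
$$\lim_{n\to\infty}\ \sup_{\Gamma:\,\mathrm{LOCC}}\ \min_{U,U'}F\Big(\Gamma\big(((U\otimes U')\psi)^{\otimes n}\big),\eta^{\otimes m}\Big)^2=1-\Phi\Big(\frac{\mu}{\sqrt{1+v}}\Big).$$

*Proof.* Let $\pi(D)$ be the sum of the $D$ largest eigenvalues of $\rho_\eta^{\otimes m}$. This is the optimal squared fidelity of an LOCC conversion from $\Omega_D$ to $\eta^{\otimes m}$ [15].

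By Schur's lemma, averaging the input over $U$ and $U'$ gives a mixture over $\lambda$ of a product state tensored with $\Omega_{d_\lambda}$. So the minimum is at most the expectation of $\pi(d_\lambda)$. Measuring $\lambda$ and converting $\Omega_{d_\lambda}$ attains this value for all $U$ and $U'$.

For $\log D=nS_\psi+x\sqrt{nV_\psi}$, the tail probability lemma of [1, Section IV-B] states that $\pi(D)\to\Phi_{\mu,v}(x)$. The convergence is uniform in $x$ by monotonicity. By Lemma 6, the value of $x$ for $D=d_\lambda$ is asymptotically standard normal. The limit is therefore
$$\int\phi_{0,1}(x)\,\Phi_{\mu,v}(x)\,dx=1-\Phi\Big(\frac{\mu}{\sqrt{1+v}}\Big).\qquad∎$$

For example, take $\eta=\psi$ and $\mu=0$. Parties who do not know their local bases can bring $n$ copies into a standard form only with limiting squared fidelity $1/2$. By Theorem 16, the same parties can add $b\sqrt n$ copies of the unknown state with fidelity close to $1$ when $b$ is small.

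## VI. Conclusion

We have determined the second-order asymptotics of LOCC cloning for unknown bipartite pure states of fixed dimension with $V_\psi>0$. For $O(\sqrt n)$ new copies, the Rayleigh law of [1] holds without any knowledge of the state. For a linear number of new copies and a variable entanglement cost, the optimum is Werner's factor times a Gaussian persistence exponent. The direct part holds for all these states, and the converse holds for almost all of them.

Several problems remain. Our proofs give no rate of convergence, and they do not cover a growing dimension or states that approach a maximally entangled state as $n$ grows. We have not minimized the classical communication. Mixed and multipartite states also need a different method, because the decomposition (9) is special to bipartite pure states.

## Appendix

### A. Proof of Propositions: Properties of the Persistence Distributions

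**Proof of Lemma 2.** Let $P(t,t')$ be the joint density of $(T_1,T_2)$. The variables $(T_1+T_2)/2$ and $T_1-T_2$ are independent, with variances $(\gamma^2-1)/(2\gamma)$ and $2(\gamma-1)^2/\gamma$. Substituting their densities gives
$$P(t,t')=h_0(t)\,M_\gamma(t,t')\,h_0(t').\tag{21}$$
So $M_\gamma$ is unitarily equivalent to the transition operator of the chain. By Mehler's formula, that operator has the Hermite polynomials as an eigenbasis, with eigenvalues $\gamma^{-j}$.

By (5), the kernel of $G$ is
$$G(t,y)=\frac1{\gamma-1}\sqrt{\phi_{0,1}\Big(\frac{y-t}{\gamma-1}\Big)\,\phi_{0,\gamma}\Big(\frac{y-\gamma t}{\gamma-1}\Big)} .$$
We apply the identity $\sqrt{\phi_{0,v}(a)\phi_{0,v}(b)}=\phi_{0,v}(\frac{a+b}2)\,e^{-(a-b)^2/(8v)}$ twice and integrate over $y$. This gives
$$(GG^*)(t,t')=\frac1{\gamma-1}\,\phi_{0,\gamma+1}\Big(\frac{t+t'}2\Big)\exp\Big(-\frac{(\gamma+1)(t-t')^2}{8(\gamma-1)^2}\Big)=\gamma^{-1}M_\gamma(t,t').$$
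Equation (6) follows from $\|OG\|^2=\|OGG^*O\|$ for the projection $O=1_{[\mu,\infty)}$. ∎

**Proof of Proposition 3.** Let $M$ be the compression of $M_\gamma$ to $L^2([\mu,\infty))$. It is compact and positive semidefinite, and its kernel is positive. So its largest eigenvalue $\Lambda_\gamma(\mu)$ has a nonnegative eigenfunction, which is not orthogonal to $h_0$.

By (21), for $N\ge2$ the probability in (1) equals $\langle h_0,M^{N-1}h_0\rangle$. Its $N$-th root therefore tends to $\Lambda_\gamma(\mu)$. ∎

**Proof of Proposition 4.** Let $\gamma>1$. Lemma 2 gives
$$|h_0\rangle\langle h_0|\le M_\gamma\le\gamma^{-1}I+(1-\gamma^{-1})|h_0\rangle\langle h_0| .$$
Compressing to $[\mu,\infty)$ gives (7). The second inequality in (7) is strict, because $M_\gamma-|h_0\rangle\langle h_0|$ vanishes only on multiples of $h_0$.

Convolution with a probability density is a contraction on $L^2$. Hence (4) gives
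$$\Lambda_\gamma(\mu)\le\frac{2\gamma}{\gamma+1}\exp\Big(-\frac{\mu_+^2}{2(\gamma+1)}\Big).\tag{22}$$
By (7) and (22), $Y_\gamma$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

A nonnegative maximizer in Definition 1 is an eigenfunction of a positive kernel, so it is positive on all of $[\mu,\infty)$. A maximizer for a larger level therefore cannot be a maximizer for $\mu$. Thus $Y_\gamma$ is strictly increasing.

For $\gamma>1$, the truncated kernel depends continuously on $(\gamma,\mu)$ in the Hilbert–Schmidt norm, and so does its largest eigenvalue. It remains to treat $(\gamma,\mu')\to(1,\mu)$. The bound (22) gives $\limsup\Lambda_\gamma(\mu')\le\Lambda_1(\mu)$. For a continuous $h$ with compact support in $(\mu,\infty)$, (4) gives $\langle h,M_\gamma h\rangle\to\langle h,M_1h\rangle$. Taking the supremum over such unit vectors gives the matching lower bound. ∎

**Proof of Proposition 5.** Let $\mu<0$ and $x_0=|\mu|/(\sqrt\gamma-1)$. Then $\Phi_{\mu,\gamma}>\Phi$ on $(-\infty,x_0)$, with equality at $x_0$.

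For each $x<x_0$, some admissible $A$ agrees with $\Phi_{\mu,\gamma}$ on $(-\infty,x]$. It satisfies $\int\sqrt{A'\phi_{\mu,\gamma}}\ge\Phi_{\mu,\gamma}(x)$. Letting $x\to x_0$, we obtain
$$Z_\gamma(\mu)\le1-\Phi(x_0)^2\le2\,\Phi\Big(\frac{\mu}{\sqrt\gamma-1}\Big).$$
Since $\sqrt\gamma-1<\sqrt{\gamma-1}$, the claim follows from (7). ∎

### B. Proof of Lemmas: LOCC on the Symmetric Subspace

**Proof of Lemma 6.** Write $\rho_\psi^{\otimes N}=\bigoplus_\lambda\rho_\lambda\otimes I_{d_\lambda}$. An eigenvector of $\rho_\lambda$ with eigenvalue $y>0$ is observed with probability $yd_\lambda$, and this probability equals $e^{-(I_N-H_N)}$. It is at most $1$. An eigenbasis of $\bigoplus_\lambda\rho_\lambda$ has at most $(N+1)^k$ elements. These two facts give the two claims. ∎

**Proof of Lemma 7.** Let $D$ be a common multiple of the $a_\lambda$. Alice performs a measurement with outcomes $l=0,\dots,D-1$. On the block $\lambda$, its Kraus operator acts on her large register as
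$$\sqrt{\frac{a_\lambda}{b_\lambda D}}\ \sum_{i=0}^{b_\lambda-1}|i\rangle\langle i+l\bmod a_\lambda| .$$
These operators are complete on $\mathbb C^{a_\lambda}$. Bob then subtracts $l$ modulo $a_\lambda$, controlled on his block.

The combined operation maps $\Omega_{a_\lambda}$ to $D^{-1/2}\Omega_{b_\lambda}$. The factor does not depend on $\lambda$, so the superposition is preserved. ∎

**Proof of Lemma 8.** By (9), $\xi$ has Schmidt rank at most $(n+1)^ke^a$. By (8), $K_j\xi$ has Schmidt rank at most $(n+1)^ke^{a+E}$ when $c_j\le E$.

Again by (9), all eigenvalues of the reduced state of $\zeta$ are at most $e^{-a'}$. Projecting $\zeta$ onto the support of $K_j\xi$ on Alice's side gives
$$|\langle\zeta,K_j\xi\rangle|^2\le(n+1)^ke^{a+E-a'}\|K_j\xi\|^2 .$$
Summing over $j$ proves the lemma. ∎

### C. Proof of Lemma: Gaussian Limit

**Proof of Lemma 12.** (a) The coefficient of $|N_1,\dots,N_k\rangle$ in $J_N\psi_n^{\otimes N}$ is
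$$\sqrt{\frac{N!}{N_0!\cdots N_k!}}\ \prod_{l=0}^k\langle e_l,\psi_n\rangle^{N_l},\qquad N_0=N-N_1-\dots-N_k .$$
It tends to $e^{-g|z|^2/2}\prod_{l\ge1}(\sqrt g z_l)^{N_l}/\sqrt{N_l!}$. Coefficientwise convergence of unit vectors to a unit vector implies convergence in norm.

(b) For $\epsilon>0$, the function $-\operatorname{Tr}(\rho_\psi+\epsilon)\log(\rho_\psi+\epsilon)$ of the vector $\psi$ is smooth, with gradient $-2(\log(\rho_\psi+\epsilon)+1)\psi$. Since $\log(1+x)\le\sqrt x$, we have
$$\|(\log(\rho_\psi+\epsilon)-\log\rho_\psi)\psi\|^2\le d\epsilon .$$
So the gradients converge uniformly as $\epsilon\to0$. Hence $S_\psi$ is continuously differentiable and $\chi_\psi$ is continuous on $\mathcal S$, even where $\rho_\psi$ is singular.

The gradient at $\omega_n$ is $2\sqrt{V_{\omega_n}}\,e_1+2(S_{\omega_n}-1)e_0$. Since $\langle e_0,\psi_n-\omega_n\rangle=O(1/n)$, (b) follows.

(c) Fix $\tau\in\mathbb R$ and any $z\in\mathbb C^k$, and take $\psi_n$ as in the statement. Set
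$$\tilde\psi_n=\exp\Big(\frac{i\tau(-\log\rho_{\psi_n}-S_{\psi_n})}{\sqrt{nV_{\omega_n}}}\Big)\psi_n .$$
Each moment of $\log\rho_\psi$ in the state $\psi$ is bounded uniformly in $\psi$. Taylor expansion therefore gives
$$\tilde\psi_n=\psi_n+\frac{i\tau}{\sqrt n}e_1+o(n^{-1/2}),\qquad\langle\psi_n,\tilde\psi_n\rangle=1-\frac{\tau^2}{2n}+o(n^{-1}).$$

The component of $e_0$ orthogonal to $\psi_n$ is $-n^{-1/2}\sum_{l\ge1}z_le_l+o(n^{-1/2})$. Hence
$$\langle e_0,\tilde\psi_n\rangle=1-\frac{|z|^2+\tau^2+2i\tau\bar z_1}{2n}+o(n^{-1}),$$
and the argument of this number is $-\tau q/(2n)+o(1/n)$. Set $z'=z+(i\tau,0,\dots,0)$. Part (a) now gives
$$J_N\tilde\psi_n^{\otimes N}\to e^{-ig\tau q/2}|\sqrt g z'\rangle .$$

By Lemma 6, replacing $H_N$ by $I_N$ changes $e^{i\tau X_N}J_N\psi_n^{\otimes N}$ by $o(1)$. Using (b), we obtain
$$e^{i\tau X_N}J_N\psi_n^{\otimes N}=e^{ig\tau q}J_N\tilde\psi_n^{\otimes N}+o(1)\to e^{ig\tau q/2}|\sqrt g z'\rangle=e^{i\tau\sqrt gX}|\sqrt g z\rangle .$$
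Coherent states span a dense subspace, so $e^{i\tau X_N}\to e^{i\tau\sqrt gX}$ strongly for every $\tau$.

Strong convergence of the unitary groups implies $h(X_N)\to h(\sqrt gX)$ strongly for every bounded continuous $h$ [14, Theorems VIII.20 and VIII.21]. Since $X$ has no eigenvalue, approximation from above and below extends this to indicators of intervals. ∎

### D. Proof of Lemma: Existence of the Cutoff

**Proof of Lemma 15.** Set
$$\Pi=\sum_aP_a\Big(\int_{\mathcal B}|w\rangle\langle w|\,dw\Big)P_a .$$
This operator commutes with every $P_a$ and satisfies $0\le\Pi\le I$. Hence $\operatorname{Tr}\Pi^2\le\operatorname{Tr}\Pi=|\mathcal B|$. Moreover,
$$\big\|(I-\Pi)|z\rangle\big\|^2\le\langle z|(I-\Pi)|z\rangle=\int_{|w|>r}\kappa(z,w)\,dw,$$
where $\kappa(z,w)=\sum_a|\langle w|P_a|z\rangle|^2$ is a probability density in $w$.

A displacement by $v$ with $2\operatorname{Re}v_1\in\delta\mathbb Z$ permutes the projections $P_a$. Thus $\kappa(z+v,w+v)=\kappa(z,w)$ for such $v$. So the tail $\int_{|w-z|>r_0}\kappa(z,w)\,dw$ is a continuous function of $q$ modulo $\delta$.

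By Dini's theorem, this tail is at most $\delta^2/2$ for all $z$ once $r_0$ is large. We then choose $r$ so large that the shell $r-r_0<|z|\le r$ occupies at most a fraction $\delta^2/2$ of $\mathcal B$. This proves the lemma. ∎
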